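# Sensitivity of log-Chebyshev solutions to multicriteria problems of pairwise comparisons, and a Pareto-optimal solution with polynomial sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how errors of judgment affect the ratings of $n$ alternatives obtained by log-Chebyshev approximation of $m$ pairwise comparison matrices. For the max-ordering, lexicographic ordering and lexicographic max-ordering solutions, the exact worst-case amplification factors are found to be $2n-4$, $\frac5{12}2^n-2$ and $\frac34 2^n-2$. The first principle does not guarantee Pareto optimality, whereas the other two do. We show that every convex strictly increasing scalarization is also exponentially sensitive. Nevertheless, we construct a rule that always selects an exactly Pareto-optimal max-ordering solution and has a Lipschitz constant polynomial in $m$ and $n$. The construction rests on a general result in linear programming: if the objective may be tilted slightly, exact optimal solutions can be selected with a Lipschitz constant that does not involve the conditioning of the bases.

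## 1 Introduction

Ratings derived from pairwise comparisons rest on subjective judgments, which are never exact [16]. A method of rating should therefore fit the judgments well and also respond moderately when they are slightly revised.

One way to obtain ratings is to approximate the comparison matrices by a consistent matrix in the log-Chebyshev sense, which leads to problems of tropical optimization. With several criteria there are several approximation errors, and a principle of optimality is needed to reconcile them. N. Krivulin [9] gives complete solutions under the max-ordering, lexicographic ordering and lexicographic max-ordering principles; see [10] for a recent account of the weighted minimax approach. Sensitivity to the judgments is not estimated in [9], and we know of no later estimates.

Related questions have been studied in other settings. Optimal solutions of a linear program admit a Lipschitz selection with respect to the right-hand side [18]. The constants are of Hoffman type [8, 3], and may be exponentially large. Afek, Mansour and Ostfeld [2] show that max-min fair rates of $n$ sessions in a network can amplify a perturbation by $\Omega(2^{n/2})$, and by no more than $O(2^n)$. This is the closest precedent for our lower bounds. The stability of lexicographic optimization under inexact computation is examined in [4, 1]. Polynomial Lipschitz bounds for graph problems are obtained in [11, 12] by regularization and proximal methods, at the cost of exact optimality.

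In this paper, we ask how much the three solutions in [9] can amplify errors of judgment, and whether large amplification is the price of Pareto optimality.

The answer has two parts. First, we find the exact amplification factor of each solution. It is linear in $n$ for max-ordering and exponential for both lexicographic principles. Weighted sums, sums of squares and all other convex strictly increasing scalarizations are exponentially sensitive as well.

Second, we prove that Pareto optimality itself is compatible with polynomial sensitivity. This is the main result. Its ingredients are standard: proximal steps with a quadratic penalty [15] and the truncated singular value decomposition [7]. Exact optimality for a perturbed objective is the theme of Ekeland's principle [6], and bounding the number of scales by counting combinatorial events is in the spirit of [17]. What appears to be new is a combination of these tools that reaches an exact solution in polynomially many almost nonexpansive steps.

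Section 2 formulates the problem, and Section 3 collects preliminary results. The standard solutions are analyzed in Section 4. Section 5 proves the result on linear programs, which is applied to pairwise comparisons in Section 6. An example and conclusions are given in Sections 7 and 8.

## 2 Multicriteria Pairwise Comparison Problem

### 2.1 Principles of Optimality

Let $n\ge3$. A *profile* $C=(C_1,\dots,C_m)$ consists of positive $(n\times n)$-matrices $C_l=(c^l_{ij})$ with $c^l_{ij}c^l_{ji}=1$. In max-algebra, where $\oplus$ denotes maximum and $x^-$ is the row vector with entries $1/x_i$, the problem is

$$\min_{x>0}\ (x^-C_1x,\dots,x^-C_mx)\qquad\text{s.t.}\quad Bx\le x. \tag{1}$$

The nonnegative matrix $B$ is fixed, and the constraint is assumed to have a positive solution. With $a^l_{ij}=\log c^l_{ij}$ and $y_i=\log x_i$, the logarithms of the objectives are the convex functions

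$$f_l(y)=\max_{i\ne j}\,(a^l_{ij}+y_j-y_i),$$

which we call errors. A feasible vector is *Pareto-optimal* if no feasible vector has all errors at most as large and one error smaller.

The max-ordering principle minimizes the largest error. Lexicographic ordering minimizes $(f_1,\dots,f_m)$ lexicographically. Lexicographic max-ordering does the same after sorting the errors in nonincreasing order.

We use the following result [9, Section 6]. Under each principle, the solutions are the vectors $Gu$ with nonnegative $u\neq0$, where $G=(g_{ij})$ is a positive Kleene star matrix, so that $g_{ii}=1$ and $GG=G$. For max-ordering,

$$G=\bigoplus_{k=0}^{n-1}(\theta^{-1}A\oplus B)^k,\qquad A=\bigoplus_{l=1}^m C_l,\qquad \theta=\min_{x>0,\ Bx\le x}x^-Ax. \tag{2}$$

It follows that $g_{ij}$ is the least value of $x_i/x_j$ over all solutions, and that this value is attained at column $j$ of $G$.

### 2.2 Sensitivity of Solutions

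For positive matrices or profiles, let $\delta$ denote the largest absolute difference between the logarithms of corresponding entries. For ratings we use the Hilbert distance

$$d(x,x')=\max_{i,j}\left|\log(x_i/x_j)-\log(x'_i/x'_j)\right|.$$

The *sensitivity* of a principle is the least $L$ such that $\delta(G,G')\le L\,\delta(C,C')$ for all profiles $C,C'$. When both solutions are unique up to a factor, we have $\delta(G,G')=d(x,x')$. The sensitivity of a rule $C\mapsto x(C)$ is its Lipschitz constant with respect to $\delta$ and $d$.

## 3 Preliminary Definitions and Results

In Sections 3 and 4 we take $B=0$. Sections 3–5 use conventional arithmetic. The *spread* of a vector on a set of indices is the difference between its largest and smallest entries on that set.

### 3.1 Tight Arcs

Under each principle, $\log g_{ij}$ is a continuous piecewise affine function of $a=(a^l_{ij})$. Indeed, it is the last optimal value in a finite sequence of linear programs with fixed matrices, whose right-hand sides are linear in $a$ and in the preceding optimal values. For lexicographic max-ordering, the successive objectives are the sums of the $k$ largest errors.

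Let $y$ be the logarithm of column $j_0$ of $G$. An arc $(i,j)$ of color $l$, with $i\ne j$, is *tight* if $a^l_{ij}+y_j-y_i=f_l(y)$. We assign *levels* to the colors as follows.

- For lexicographic ordering, color $l$ has level $l$.
- For lexicographic max-ordering, level $s$ consists of the colors with the $s$th largest distinct value of $f_l(y)$.
- For max-ordering, the colors with the largest value form level 1, and the other colors are discarded.

**Lemma 1.** *The tight arcs form a weakly connected graph on all $n$ vertices. For each level $s$, some directed cycle of tight arcs of levels at most $s$ contains an arc of level $s$.*

*Proof.* If a component does not contain $j_0$, decrease $y$ slightly on it. The result is a solution with a smaller ratio $x_i/x_{j_0}$, which is impossible.

Suppose the second assertion fails for $s$. Let $u_i$ be the number of vertices reachable from $i$, including $i$, by tight arcs of levels at most $s$. Then $u_j\le u_i$ on each such arc $(i,j)$, and the inequality is strict at level $s$. A small step along $u$ decreases all errors of level $s$ and increases none of an earlier level. This contradicts optimality. ∎

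### 3.2 Profiles Defined by Graphs

Take a set of colored arcs in which every color occurs and no two arcs of one color join the same pair of vertices. Choose numbers $\beta_l>0$ and small shifts $h_e$. For each arc $e=(i,j)$ of color $l$, put $a^l_{ij}=-a^l_{ji}=\beta_l+h_e$, and set the remaining entries to zero. Then

$$f_l(y)\ \ge\ \tilde f_l(y):=\beta_l+\max_{e=(i,j)\text{ of color }l}(h_e+y_j-y_i). \tag{3}$$

Equality holds whenever

$$2\operatorname{spread}(y)+\max_e|h_e|\le\min_l\beta_l. \tag{4}$$

All three principles are monotone in the errors. Hence, if an optimal vector for $\tilde f$ satisfies (4), then it is optimal for $f$, and every optimal vector for $f$ is optimal for $\tilde f$.

## 4 Sensitivity of Standard Solutions

### 4.1 Max-Ordering and Lexicographic Solutions

We begin with the exact sensitivities of the three principles.

**Theorem 2.** *The sensitivities of the max-ordering, lexicographic ordering and lexicographic max-ordering solutions are at most*

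$$2n-4,\qquad \tfrac5{12}\,2^n-2,\qquad \tfrac34\,2^n-2.$$

*These bounds are attained for $m\ge2$, $m\ge n-1$ and $m\ge n+1$, respectively.*

*Proof.* Let $a$ move along a segment with $|\dot a^l_{ij}|\le1$, and let $y$ be as in Section 3.1. The segment splits into finitely many intervals inside which $y$ is affine and the tight arcs and levels are constant. For the upper bounds, it suffices to estimate the spread of $\dot y$ on one such interval.

Denote the error at level $s$ by $\lambda_s$. On each tight arc of this level,

$$\dot y_j-\dot y_i=\dot\lambda_s-\dot a^l_{ij}. \tag{5}$$

Take a simple cycle of level 1, and let $q$ be its length. By (5), $\dot\lambda_1$ is the mean of the $\dot a^l_{ij}$ on the cycle, so $|\dot\lambda_1|\le1$. At two vertices that are $k$ arcs apart on the cycle, the entries of $\dot y$ differ by at most $2k(q-k)/q$. The spread on the cycle is thus at most $\omega_q$, where $\omega_3=4/3$ and $\omega_q=q/2$ otherwise.

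Regard the cycle as one component and the other vertices as singletons. Add the remaining tight arcs in order of level. We claim that, after $k$ mergers, the sum of the spreads of $\dot y$ over the components is at most $S_k$, where

$$S_0=\omega_q,\qquad S_{k+1}=2S_k+2.$$

Suppose level $s>1$ begins after $k$ mergers. Contract the current components. The cycle of Lemma 1 becomes a closed walk of arcs of level $s$, which contains a simple cycle, possibly a loop. Summing (5) over this simple cycle gives $|\dot\lambda_s|\le1+S_k$. This estimate also holds for $s=1$, and it remains true as $k$ grows. By (5), the next merger adds at most $1+|\dot\lambda_s|\le S_k+2$ to the sum of spreads, which proves the claim.

After $n-q$ mergers, the spread of $\dot y$ is at most $2^{n-q}(\omega_q+2)-2$. This expression decreases in $q$, and $q=2$ gives the third bound.

For lexicographic ordering, level 1 has a single color. If it has a tight cycle of length 2, reciprocity gives $f_1(y)=0$, and all arcs of color 1 are tight. We can therefore always take $q\ge3$, which gives the second bound.

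For max-ordering there is only one level. Attach the other vertices to the cycle one at a time. Each adds at most $1+|\dot\lambda_1|$ to the spread. For $q\ge3$, the total is at most $\omega_q+2(n-q)\le2n-4$. For $q=2$, the spread on the cycle is at most $1-|\dot\lambda_1|$ by (5), and the total is again at most $2n-4$.

To attain the bounds, we use Section 3.2. Number the alternatives $0,\dots,n-1$, normalize $y_0=0$, and compare the profile for a small $h$ with that for $h=0$. If more criteria are required, repeat the last matrix.

*Max-ordering.* Give color 1 to the path $0\to1\to\dots\to n-1$ and color 2 to the arc $(1,0)$, with $\beta_1=\beta_2$. Use the shift $-h$ on $(0,1)$ and $(1,0)$, and the shift $h$ elsewhere. The optimal vectors for $\tilde f$ are given by $y_1=y_0$ and $y_i-y_{i+1}\ge2h$ for $i\ge1$. Hence $\log g_{1,n-1}=(2n-4)h$.

*Lexicographic ordering.* For $s=1,\dots,n-1$, define

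$$\varphi_s=\beta_s+\max\{(-1)^s(y_s-y_0+h),\ (-1)^s(y_{s+1}-y_s-h)\}, \tag{6}$$

with the second term omitted when $s=n-1$. Once $y_s$ is fixed, $\varphi_s$ is minimal exactly when $(-1)^s(y_{s+1}-2y_s-2h)\le0$. The subsequent minimization of $\varphi_{s+1}$ forces

$$y_{s+1}=2y_s+2h. \tag{7}$$

As the first objective take

$$\beta_1+\max\{y_1-y_0-h,\ y_2-y_1-h,\ y_0-y_2+h\}, \tag{8}$$

and follow it by $\varphi_2,\dots,\varphi_{n-1}$. Minimizing (8) gives $y_1=2h/3$ and $y_2=4h/3$. By (7), the unique solution has $y_{n-1}=(\frac5{12}2^n-2)h$.

*Lexicographic max-ordering.* Take the two objectives $\beta_0\pm(y_1-y_0-h)$ together with $\varphi_1,\dots,\varphi_{n-1}$, where $\beta_0>\beta_1>\dots>\beta_{n-1}>0$. For small $h$, the vector given by $y_1=h$ and (7) has its errors in the listed order. Any vector with no worse sorted errors must have $y_1=h$, and must then minimize $\varphi_1,\varphi_2,\dots$ in turn. The solution is therefore unique, with $y_{n-1}=(\frac342^n-2)h$. ∎

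### 4.2 Convex Scalarization

Pareto optimality can also be secured by minimizing $\Phi(f_1,\dots,f_m)$ for a strictly increasing function $\Phi$. No convex choice of $\Phi$ avoids exponential sensitivity.

**Theorem 3.** *Let $m\ge2$ and $n\ge4m$. Let $\Phi:[0,\infty)^m\to\mathbb R$ be convex and strictly increasing in each argument. Then there are profiles $C\ne C'$ such that any respective minimizers $x,x'$ satisfy*

$$d(x,x')\ge\tfrac12\left(\tfrac32\right)^{\lfloor m/2\rfloor-1}\delta(C,C').$$

*Proof.* Choose a point $\beta>0$ at which $\Phi$ is differentiable. The gradient $w$ there is positive, and subgradients at points tending to $\beta$ tend to $w$ [14, Sections 24–25]. Renumber the criteria so that $w_1\ge\dots\ge w_m$.

Set $u_m=w_m$, and define $u_k=w_k-q_ku_{k+1}$ for $k=m-1,\dots,1$. Here $q_{m-1}=1/2$. For $k<m-1$, we take $q_k=3/2$ if $u_{k+1}<2w_k/3$, and $q_k=1$ otherwise.

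By induction, $0<u_k<w_k$ for $k<m$. If $q_k=1$ with $k>1$, then $u_k\le w_k/3$, and so $q_{k-1}=3/2$. Therefore

$$q_1\cdots q_{m-1}\ge\tfrac12\left(\tfrac32\right)^{\lfloor m/2\rfloor-1}. \tag{9}$$

Form $m$ directed cycles that share one vertex and are otherwise disjoint. One is a triangle of color 1 with all shifts equal to $h$. For each $k<m$, take a cycle with zero shifts whose numbers of arcs of colors $k$ and $k+1$ are the numerator and denominator of $q_k$. Fewer than $4m$ vertices are used.

Put $t_l=f_l(y)-\beta_l$. Summing (3) around the cycles shows that every $y$ satisfies

$$t_1\ge h,\qquad q_kt_k+t_{k+1}\ge0\quad(k<m). \tag{10}$$

Let $t^*$ turn (10) into equalities. The equations $h_e+y_j-y_i=t^*_l$ on all arcs have a solution of size $O(h)$. By (4), $t^*$ is attained when $h$ is small.

The linear forms in (10) are a basis, in which $w$ has the positive coordinates $u_1,\dots,u_m$. For small $h$, a subgradient at $\beta+t^*$ also has positive coordinates in this basis. The subgradient inequality shows that every minimizer has $t=t^*$. Equality then holds on every arc, so an arc of color $m$ has

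$$|y_j-y_i|=|t^*_m|=q_1\cdots q_{m-1}|h|.$$

It remains to compare with $h=0$ and apply (9). ∎

## 5 Parametric Linear Optimization Problem

We now let the objective depend slightly on the data. In this section, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $r^+$ is the positive part of a vector $r$.

**Theorem 4.** *Let $K$ be a real matrix with $N$ rows such that $\|K\|\le1$ and $|p|\le\kappa|K^Tp|$ for all $p\ge0$. Let $w=K^Tp_0$ be a unit vector with $p_0\ge0$, and let $0<\eta<1$. Then there is a map $b\mapsto z(b)$ on $\mathbb R^N$, with Lipschitz constant at most*

$$4700\,\kappa^2N^{15/4}\eta^{-3},$$

*such that for every $b$ there is $p\ge0$ with*

$$Kz(b)+b\le0,\qquad p^T(Kz(b)+b)=0,\qquad |w-K^Tp|\le\eta.$$

Thus $z(b)$ exactly maximizes, subject to $Kz+b\le0$, a linear objective within $\eta$ of $w$. The assumption on $\kappa$ concerns only nonnegative combinations of rows, so submatrices of $K$ may be arbitrarily ill conditioned. The proof occupies the rest of the section.

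### 5.1 Notation

Noting that $\kappa\ge1$, we fix the constants

$$M=\frac{18\kappa N}{\eta^2},\qquad \tau=\frac1{2MN},\qquad \varepsilon=\frac{\tau^2}{8\sqrt N},\qquad \gamma=\frac{4\kappa M}{\varepsilon},$$

for which $\sqrt\gamma=864\,\kappa^2N^{11/4}\eta^{-3}$. We write $r=Kz+b$ and $r'=Kz'+b$ for the residuals before and after a step.

For $k=1,\dots,N+1$, put $\eta_k=\eta\sqrt{(N+1-k)/N}$. Let $Z_k$ be the set of vectors $r\le0$ that have a multiplier $p\ge0$ with

$$p^Tr=0,\qquad |w-K^Tp|\le\eta_k.$$

This set is a union of closed faces of the nonpositive orthant, and it contains $0$. Let $E_k(r)$ be the distance from $r$ to $Z_k$. Our aim is to obtain $E_1(r)=0$.

For a set $T$ of rows and for $k\le N$, define

$$\nu_T(r)=\min_\zeta\big(|r_T-K_T\zeta|+\tau|\zeta|\big),\qquad D_k(r)=\min_{|T|=k}\nu_T(r).$$

Thus $D_k$ is the cost of making $k$ residuals vanish when changes of $z$ are cheap. The definition gives

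$$\tau|r_T|\le\nu_T(r)\le|r_T|,\qquad |D_k(r+K\zeta+u)-D_k(r)|\le\tau|\zeta|+|u|. \tag{11}$$

Let $J_T$ be the truncated pseudoinverse of $K_T$, which inverts the singular values greater than $\tau$ and replaces the others by zero. Then $J_TK_T$ and $K_TJ_T$ are orthogonal projections, and

$$J_TK_TJ_T=J_T,\qquad \|J_T\|\le1/\tau,\qquad \|(I-K_TJ_T)K_T\|\le\tau.$$

Applying these bounds to $r_T=(r_T-K_T\zeta)+K_T\zeta$ yields

$$\tau|J_Tr_T|\le\nu_T(r),\qquad |(I-K_TJ_T)r_T|\le\nu_T(r). \tag{12}$$

We call a map $(z,b)\mapsto z'$ *admissible* if the differences between any two inputs and between their outputs satisfy

$$|\Delta z'|\le\Big(1+\frac1{2N}\Big)|\Delta z|+\sqrt\gamma\,|\Delta b|.$$

### 5.2 Proximal Step

The first step makes the distance small relative to $D_k$, at the cost of a slightly larger tilt.

**Lemma 5.** *For $1\le k\le N$, there is an admissible map for which $E_{k+1}(r)\le2D_k(r)$ implies $E_k(r')\le\varepsilon D_k(r')$.*

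*Proof.* Put $t=MD_k(r)$ and $u=z+tw$. Let $z'$ minimize $|z'-u|^2+\gamma|(Kz'+b)^+|^2$. With $q=(r')^+$, we have

$$z'+\gamma K^Tq=u. \tag{13}$$

For any two inputs, $\Delta q^T(K\Delta z'+\Delta b)\ge|\Delta q|^2$. Taking differences in (13) and the scalar product with $\Delta z'$ gives

$$|\Delta z'|^2\le|\Delta u||\Delta z'|+\gamma\big(|\Delta q||\Delta b|-|\Delta q|^2\big)\le|\Delta u||\Delta z'|+\tfrac\gamma4|\Delta b|^2.$$

Hence $|\Delta z'|\le|\Delta u|+\frac12\sqrt\gamma\,|\Delta b|$. By (11), $|\Delta u|\le(1+M\tau)|\Delta z|+M|\Delta b|$. Since $M\le\frac12\sqrt\gamma$, the map is admissible.

Now assume $E_{k+1}(r)\le2D_k(r)$. If $t=0$, then $r\in Z_{k+1}\subset Z_k$ and $z'=z$, and the conclusion holds.

Otherwise, let $r^0\in Z_{k+1}$ be nearest to $r$, with multiplier $p$. Put

$$p'=\gamma q/t,\qquad v=w-K^Tp,\qquad v'=w-K^Tp',$$

so that $z'-z=tv'$. From $r^0\le0$, $p^Tr^0=0$ and $r'\le q$, we obtain

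$$(p'-p)^T(r'-r^0)\ge\frac t\gamma\big(|p'|^2-p^Tp'\big)\ge-\frac{t|p|^2}{4\gamma}.$$

The left-hand side equals $t(v-v')^Tv'+(p'-p)^T(r-r^0)$, where $|r-r^0|\le2t/M$. We also have $|p|\le2\kappa$, $|p'|\le\kappa(1+|v'|)$ and $\gamma\ge\kappa M$. Therefore

$$|v'|^2-|v|^2\le2(v'-v)^Tv'\le\frac{4|p'-p|}M+\frac{|p|^2}{2\gamma}\le\frac{\kappa(14+4|v'|)}{M}\le\frac{\eta^2}N\max(1,|v'|).$$

It follows that $|v'|^2\le\eta_k^2\max(1,|v'|)$, and thus $|v'|\le\eta_k<1$.

The vector $r'-q$ then belongs to $Z_k$, with multiplier $p'$. Consequently,

$$E_k(r')\le|q|\le2\kappa t/\gamma=\varepsilon D_k(r)/2.$$

Finally, (11) gives $D_k(r')\ge D_k(r)-\tau t\ge D_k(r)/2$. ∎

### 5.3 Truncated Least-Squares Step

The second step passes from $D_{k+1}$ to $D_k$, which may be arbitrarily smaller. It corrects the $k$ smallest residuals in well-conditioned directions only.

**Lemma 6.** *For $1\le k<N$, there is an admissible map for which $E_{k+1}(r)\le\varepsilon D_{k+1}(r)$ implies $E_{k+1}(r')\le2D_k(r')$.*

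*Proof.* Let $s_1\le\dots\le s_N$ be the numbers $|r_i|$ in increasing order, and let $T$ index the first $k$ of them. Define

$$\xi=J_Tr_T,\qquad R=\tfrac\tau4(s_{k+1}-s_k),\qquad z'=z-P_R(\xi),$$

where $P_R$ is the projection onto the ball of radius $R$ about zero. If $T$ is not unique, then $R=0$, so the map is well defined.

To check admissibility, first fix $T$ and put $\Pi=J_TK_T$. Then $\xi=\Pi z+J_Tb_T$, and

$$z'=(I-\Pi)z+\big(\xi-P_R(\xi)\big)-J_Tb_T.$$

The map $\xi\mapsto\xi-P_R(\xi)$ is nonexpansive and preserves the range of $\Pi$. By orthogonality, $z'$ is nonexpansive in $z$ for fixed $b$ and $R$. By its definition, it is also $1/\tau$-Lipschitz in $b$ and $1$-Lipschitz in $R$. Since $|\Delta R|\le\frac\tau2|\Delta r|$,

$$|\Delta z'|\le(1+\tau/2)|\Delta z|+(1/\tau+\tau/2)|\Delta b|.$$

Any segment of inputs splits into finitely many closed pieces on which $T$ can be kept fixed. The estimate therefore holds globally. Since $\tau\le1/N$ and $2/\tau\le\sqrt\gamma$, the map is admissible.

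Write $E=E_{k+1}$ and $s=s_{k+1}$. The hypothesis and (11) give

$$E(r)\le\varepsilon\sqrt N\,s=\tau^2s/8.$$

If $s=0$, then $r'=r$ and $E(r')=0$. Suppose $s>0$. Since $|r'-r|\le R\le\tau s/4$, we have $E(r')\le\tau s/2$.

Let $T'$ attain $D_k(r')$. If $|r_i|\ge s/2$ for some $i\in T'$, then $D_k(r')\ge\tau|r'_i|\ge\tau s/4$, and the conclusion follows.

Otherwise $T'=T$ and $s_k<s/2$, so that $R>\tau s/8$. Write $P_R(\xi)=\alpha\xi$, with $\alpha=1$ if $|\xi|\le R$, and put $\rho=(I-K_TJ_T)r_T$. Then

$$r'_T=(1-\alpha)r_T+\alpha\rho,\qquad J_Tr'_T=(1-\alpha)\xi,\qquad (I-K_TJ_T)r'_T=\rho. \tag{14}$$

Let $r^0\in Z_{k+1}$ be nearest to $r$. For $i\notin T$, we have $|r_i|\ge s$ and $r_i\le E(r)<s$. Thus $r_i\le-s$, and both $r^0_i$ and $r'_i$ are negative.

Consider the vector equal to $(1-\alpha)r^0$ on $T$ and to $r'$ elsewhere. It is nonpositive and vanishes wherever $r^0$ does, so it belongs to $Z_{k+1}$. Hence

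$$E(r')\le(1-\alpha)E(r)+|\rho|.$$

If $\alpha<1$, then $\tau|\xi|>\tau R>\tau^2s/8\ge E(r)$. For every $\alpha$, (12) and (14) now yield

$$E(r')\le\tau(1-\alpha)|\xi|+|\rho|\le2\nu_T(r')=2D_k(r').\qquad∎$$

### 5.4 Proof of Theorem 4

Let $T$ be the set of all rows, and start from $z=-J_Tb$. This map is $\sqrt\gamma$-Lipschitz. Its residual satisfies $r=(I-KJ_T)r$, so (12) gives $E_{N+1}(r)\le|r|\le D_N(r)$.

Apply Lemma 5 with $k=N$. Then, for $k=N-1,\dots,1$, apply Lemma 6 followed by Lemma 5. The final residual satisfies $E_1(r)\le\varepsilon D_1(r)$.

Since $\eta<1$, no multiplier is zero, and every vector of $Z_1$ has a zero entry. Therefore

$$D_1(r)\le\min_i|r_i|\le E_1(r)\le\varepsilon D_1(r),$$

which forces $E_1(r)=0$. Thus $r\in Z_1$, as required.

The initial map is followed by $2N-1$ admissible maps. The Lipschitz constant of the composition is at most

$$2N\Big(1+\frac1{2N}\Big)^{2N}\sqrt\gamma\le4700\,\kappa^2N^{15/4}\eta^{-3}.\qquad∎$$

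## 6 Pareto-Optimal Solution with Polynomial Sensitivity

### 6.1 Unconstrained Problem

We first apply Theorem 4 to matrices that need not be reciprocal.

**Lemma 7.** *There is a rule with sensitivity at most $37600\,m^7n^{13}$ that assigns to any positive $(n\times n)$-matrices $A_1,\dots,A_m$ a vector $u>0$ that is Pareto-optimal for $(u^-A_1u,\dots,u^-A_mu)$.*

*Proof.* Let $b_{lij}$ be the logarithm of entry $(i,j)$ of $A_l$, so that $N=mn^2$. For $y\in\mathbb R^n$ and $\lambda\in\mathbb R^m$, define

$$z=(\sqrt{2mn}\,y,\ n\lambda),\qquad (Kz)_{lij}=y_j-y_i-\lambda_l.$$

Then $|Kz|^2=m\sum_{i,j}(y_j-y_i)^2+n^2|\lambda|^2\le|z|^2$. Furthermore,

$$K^Tp=\Big(\frac{\sigma}{\sqrt{2mn}},\,-\frac\mu n\Big),\qquad \sigma_i=\sum_{l,j}(p_{lji}-p_{lij}),\qquad \mu_l=\sum_{i,j}p_{lij}.$$

For $p\ge0$, we have $|p|\le|\mu|\le n|K^Tp|$, so we can take $\kappa=n$. The unit vector $w=(0,-\mathbf 1/\sqrt m)$ is obtained from a constant positive $p_0$.

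Apply Theorem 4 with $\eta=1/(2mn)$, and put $u_i=\exp y_i$. The multiplier satisfies

$$\mu_l\ge\frac n{2\sqrt m}\quad\text{for all }l,\qquad |\sigma|\le\frac1{\sqrt{2mn}}.$$

In particular, every criterion has an active row, so $\lambda_l=\log(u^-A_lu)$.

Suppose the step from $y$ to $y+v$ increases no objective and decreases objective $l_0$. Then $v_j\le v_i$ whenever $p_{lij}>0$, and the inequality is strict when $l=l_0$. Put

$$\pi_i=\#\{j:v_j<v_i\}-n/2.$$

This vector preserves the order of the entries of $v$, has integer differences, and satisfies $|\pi|\le n^{3/2}/2$. We arrive at the contradiction

$$\frac n{2\sqrt m}\le\mu_{l_0}\le\sum_{l,i,j}p_{lij}(\pi_i-\pi_j)=-\sigma^T\pi\le\frac n{2\sqrt{2m}}.$$

For two inputs at distance $\delta$, we have $|\Delta b|\le n\sqrt m\,\delta$ and $d(u,u')\le\sqrt2\,|\Delta y|\le|\Delta z|/\sqrt{mn}$. The sensitivity is thus at most

$$\sqrt n\cdot4700\,n^2(mn^2)^{15/4}(2mn)^3\le37600\,m^7n^{13}.\qquad∎$$

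### 6.2 Constrained Max-Ordering Solution

We return to problem (1) and to products in max-algebra. The parametric form of the max-ordering solution leads to the main result.

**Theorem 8.** *Let $G$ be given by (2), and let $u$ be the vector that Lemma 7 assigns to $C_1G,\dots,C_mG$. Put $x(C)=Gu$. Then:*

*(i) $x(C)$ is a max-ordering solution of (1);*

*(ii) $x(C)$ is Pareto-optimal for (1);*

*(iii) for all profiles $C,C'$, uniformly in $B$,*

$$d\big(x(C),x(C')\big)\le10^5m^7n^{14}\,\delta(C,C').$$

*Proof.* Assertion (i) follows from the result quoted in Section 2.1.

Suppose a feasible vector $v$ improves on $x=Gu$ in the Pareto sense. Then $v$ is also a max-ordering solution, so $Gv=v$. Since $x\ge u$, we have

$$v^-C_lGv=v^-C_lv\le x^-C_lx\le u^-C_lGu$$

for all $l$, with strict inequality for some $l$. This contradicts the choice of $u$ and proves (ii).

Put $\delta=\delta(C,C')$. The logarithms of $\theta$ and of the entries of $A$ change by at most $\delta$. By (2),

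$$\delta(G,G')\le2(n-1)\delta,\qquad \delta(C_lG,C'_lG')\le(2n-1)\delta.$$

Multiplication by $G$ is monotone and homogeneous, and hence nonexpansive for $d$. Therefore

$$d(Gu,G'u')\le d(u,u')+2\delta(G,G')\le\big(37600\,m^7n^{13}(2n-1)+4(n-1)\big)\delta,$$

which gives (iii). ∎

Besides the tropical matrix operations, the rule requires $mn^2$ strictly convex quadratic minimizations with hinge penalties and $mn^2$ singular value decompositions.

Note that some growth in $n$ is unavoidable. Let $B=0$, and let all matrices equal the one that Section 3.2 builds from a Hamiltonian cycle. Use the shift $h$ on $k=\lfloor n/2\rfloor$ consecutive arcs and $-h$ on the rest. The Pareto-optimal vector is unique up to a factor, and makes all terms on the cycle equal. Hence every Pareto-optimal rule has sensitivity at least $2k(n-k)/n\ge(n-1)/2$.

## 7 Illustrative Example

Take $n=11$ alternatives and the $m=10$ criteria given by (8) and $\varphi_2,\dots,\varphi_{10}$, with all $\beta_l=\log9$. For $h=0$, every judgment is $1/9$, $1$ or $9$, and the unique lexicographic solution rates all alternatives equally.

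Now put $h=\log1.001$, which changes each judgment by at most $0.1\%$. By (7), $y_{10}=2554h/3\approx0.8509$, so condition (4) holds. The solution becomes

$$x\approx(1,\ 1.0007,\ 1.0013,\ 1.005,\ 1.011,\ 1.025,\ 1.053,\ 1.110,\ 1.235,\ 1.529,\ 2.342)^T.$$

Replacing $h$ by $-h$ inverts every rating, and the last alternative falls to $0.427$. By comparison, Theorem 2 shows that either perturbation changes each entry of the max-ordering matrix $G$ by a factor of at most $1.001^{18}<1.02$.

## 8 Conclusion

We have determined the exact sensitivities of the three log-Chebyshev solutions in [9]. Both lexicographic solutions are exponentially sensitive, as is every convex strictly increasing scalarization. This instability is not forced by Pareto optimality, since a Pareto-optimal max-ordering solution can be selected with polynomial sensitivity.

The bound of Theorem 8 has not been optimized. For $m$ close to $n$, it falls below the lexicographic constants only when $n$ is well above a hundred, so its present value is theoretical. The least possible sensitivity of a Pareto-optimal rule remains open, including whether it is bounded by a polynomial in $n$ alone. Since Theorem 4 uses no tropical structure, its application to other multiobjective linear problems [5, 13] is another direction for research.
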